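# Lattice Coding for Two-way Line Networks: Symmetric Capacity to Within 0.133 Bit and the Capacity Region to Within Half a Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users exchange messages along a line of full-duplex relays over real Gaussian links. Every node hears only its neighbors, and the average power constraints and noise variances are arbitrary. For two relays, Song, Devroye, Shao and Ngo came within $\frac12\log 3\approx0.792$ bit of the symmetric capacity and left open a scheme suited to unequal rates. We prove three results for any number of relays. The symmetric capacity is within $\frac{\log e}{4e}<0.133$ bit of the cut-set bound. It equals that bound if, at every relay, the larger incoming signal-to-noise ratio exceeds the smallest one in the network by an additive margin of $2.62$. Finally, the whole cut-set region is achievable to within $\frac12$ bit in the stronger direction and $\frac12\log\frac32<0.293$ bit in the weaker one. The main tool is a relay operation that forwards a hash of the decoded lattice sum together with a hash of a coarse quantization of it.

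## I. Introduction

A relay between two users can remove noise by decoding the sum of their lattice codewords. On a longer line, the relay's own codeword enters a sum at each neighbor, so it must be aligned at two receivers. If the rates differ, it must also carry the higher rate to one neighbor without disrupting the other, whose link may support only the lower rate.

**Past work.** For one relay and a common signal-to-noise ratio (SNR) $S$, Wilson et al. [2] obtained the rates $\frac12\log(\frac12+S)$ and $\frac14\log(1+2S)$ and time-shared between them. Nam, Chung and Lee [3] approximated the one-relay capacity region to within half a bit, and smaller one-relay gaps are reported in [4]. Zhu and Gastpar [6] extended compute-and-forward [5] by scaling each user's lattice separately. The nonlinear terms caused by unequal shaping lattices are studied in [7], [8]. Multi-relay schemes that decode both messages appear in [9], [10].

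The closest work is that of Song, Devroye, Shao and Ngo [1]. They lower the powers in the two-relay channel until certain ratios are squares of integers. This gives a symmetric rate within $\frac12\log3$ bit of capacity, with both directions limited by the weakest link in the network. They ask for a scheme in which each direction is limited only by its own links. We also recall, but have not been able to verify, a later extension by these authors to longer lines with a symmetric gap of $\frac12\log5$.

**Contributions.** For the full-duplex line with any number of relays, Theorem 6 gives an achievable region with one condition per relay and no arithmetic restriction on the powers. Theorem 8 lowers the symmetric gap to $0.133$ bit. It also gives the exact symmetric capacity when every relay has one incoming link with a small SNR margin. Theorem 9 answers the question of [1] up to half a bit.

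The scheme uses several known ideas: the scaling of [6], shaping by selection within a coset [11], [12], the change of measure of [13], random relay maps [14], [15], quantization with binning [16], and lattice list decoding [17]. The new element is the relay operation of Section IV-B, together with a labeling that lets the next relay decode a sum while knowing part of one codeword only up to a list.

**Outline.** Sections II and III give the preliminaries and the model. Section IV treats a single relay, and Section V proves the main results. Section VI covers half-duplex nodes, and Section VII concludes.

## II. Preliminaries on lattice codes and notation

### A. Lattice codes

Logarithms are binary. Put $C(x)=\frac12\log(1+x)$ and $h(\nu)=\frac12\log(2\pi e\nu)$. Codewords are taken from
$$\mathcal B(\nu)=\{\mathbf t\in\mathbb Z^n:\|\mathbf t\|^2\le n\nu\}.$$
Two points are *$\nu$-close* if their squared distance is at most $n(\nu+1)$. "With high probability" means with probability tending to one as $n\to\infty$.

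### B. Nested lattice codes

Let $p\in(n,2n]$ be prime. A vector over $\mathbb F_p$ has *length* $x$ if it has $nx/\log p$ entries, so there are $2^{nx}$ such vectors. A matrix has length $x$ if its outputs do. Rounding the number of entries changes our counts by polynomial factors and is ignored. The prefix of length $x$ of $\mathbf v$ is $[\mathbf v]_x$.

Random matrices have independent uniform entries in $\mathbb F_p$ and act on integer vectors modulo $p$. The sets $\{\mathbf t\in\mathbb Z^n:[\mathbf H\mathbf t]_x=\mathbf 0\}$ form a chain of nested lattices.

Two facts are used throughout. For a fixed nonzero $\mathbf t$ over $\mathbb F_p$, the vector $\mathbf H\mathbf t$ is uniform. For large $n$, distinct integer vectors at distance $O(\sqrt n)$ remain distinct modulo $p$.

### C. Technical lemmas

**Lemma 1.** For every $\epsilon>0$ there is a $\nu_0$ such that the following holds for $\nu\ge\nu_0$ and large $n$. We have $|\mathcal B(\nu)|\ge2^{n(h(\nu)-\epsilon/2)}$, and at most $2^{n(h(\nu)+\epsilon)}$ integer points are $\nu$-close to any given point.

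*Proof.* Center a unit cube at each point counted. In the first case the cubes cover a ball of radius $\sqrt n(\sqrt\nu-\frac12)$. In the second they lie in a ball of radius $\sqrt n(\sqrt{\nu+1}+\frac12)$. A ball of radius $r\sqrt n$ has volume $2^{n(h(r^2)+o(1))}$. ∎

**Lemma 2.** Let $\mathbf T_1,\mathbf T_2,\mathbf Z$ be independent, with $\mathbf T_i$ uniform on $\mathcal B(\nu_i)$ and $\mathbf Z$ standard Gaussian. For fixed reals $a_i$, the vector $a_1\mathbf T_1+a_2\mathbf T_2+a_3\mathbf Z$ is $(a_1^2\nu_1+a_2^2\nu_2+a_3^2)$-close to $\mathbf 0$ with high probability.

*Proof.* By sign and permutation symmetry, $\mathbf T_i$ has mean zero and covariance at most $\nu_i\mathbf I$. Each cross inner product therefore has second moment $O(n)$ and is $o(n)$ in probability. Also $\|\mathbf T_i\|^2\le n\nu_i$, and $\|\mathbf Z\|^2/n\to1$ in probability. ∎

**Lemma 3.** Let $\nu\ge\nu_0$, and let $\mathbf H$ be a random matrix of length $m=h(\nu)-\epsilon$. Let $U$ be any collection of random variables that includes $\mathbf H$ and a vector $\mathbf g$ of length $m$. Consider two experiments.

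1. Draw a uniform dither $\mathbf d$ independently of $U$. Then draw $\mathbf T$ uniformly from $\{\mathbf t\in\mathcal B(\nu):\mathbf H\mathbf t=\mathbf d+\mathbf g\}$, or put $\mathbf T=\mathbf 0$ if this set is empty.
2. Draw $\mathbf T$ uniformly from $\mathcal B(\nu)$, independently of $U$, and put $\mathbf d=\mathbf H\mathbf T-\mathbf g$.

The total variation distance between the two laws of $(U,\mathbf d,\mathbf T)$ tends to zero.

*Proof.* The conditional law of $\mathbf T$ given $(U,\mathbf d)$ is the same in both experiments. The distance is thus the expected distance from uniform of $P_{\mathbf H}$, the law of $\mathbf H\mathbf T$ given $\mathbf H$ in the second experiment. Counting collisions gives
$$E\sum_{\mathbf y}P_{\mathbf H}(\mathbf y)^2\le|\mathcal B(\nu)|^{-1}+2^{-nm}.$$
By Cauchy–Schwarz and Lemma 1, the distance is at most $(2^{nm}/|\mathcal B(\nu)|)^{1/2}\le2^{-n\epsilon/4}$. ∎

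## III. Channel Model

The network is $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow K$ with $K\ge3$. Node $j$ receives
$$\mathbf Y_j=\sqrt{\alpha_j}\,\mathbf X_{j-1}+\sqrt{\beta_j}\,\mathbf X_{j+1}+\mathbf Z_j .$$
Here $\alpha_1=\beta_K=0$ and all other SNRs are positive. The noises are independent and standard Gaussian, and each input has average power at most one. The channel of [1] is the case $K=4$, with $\alpha_j=P_{j-1}/N_j$ and $\beta_j=P_{j+1}/N_j$.

Node 1 sends a message of rate $R_a$ to Node $K$, and Node $K$ sends an independent message of rate $R_b$ to Node 1. Each user's input depends only on its message. The relays $2,\dots,K-1$ are full duplex and strictly causal. Each user decodes from its output and its own message.

The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. The symmetric capacity $C_{\rm sym}$ is the largest $R$ such that $(R,R)$ lies in this region. Put
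$$\alpha=\min_{j\ge2}\alpha_j,\qquad\beta=\min_{j\le K-1}\beta_j,\qquad S=\min(\alpha,\beta).$$
The cut-set bound [18], applied between consecutive nodes, gives
$$R_a\le C(\alpha),\qquad R_b\le C(\beta),\qquad C_{\rm sym}\le C(S).\tag{1}$$

## IV. Lattice Codes at a Single Relay

### A. Rates for decoding the sum

For $a,b>0$, let $\mathcal L(a,b)$ consist of the pairs $(R_1,R_2)$ such that, for some $x,y>0$,
$$R_1<\tfrac12\log\frac{x^2}{D},\qquad R_2<\tfrac12\log\frac{y^2}{D},\qquad D=1+(x-\sqrt a)^2+(y-\sqrt b)^2.\tag{2}$$
This is a reparametrization of the region of [6] for decoding a sum of two codewords. It is open and closed under decreasing either coordinate.

**Lemma 4.** The set $\mathcal L(a,b)$ grows with $a$ and with $b$. It contains every pair that is smaller in both coordinates than
$$\Big(C(a),\ \tfrac12\log\frac{ab}{1+a}\Big),\tag{3}$$
and likewise with the two inputs exchanged. Moreover, $(R,R)\in\mathcal L(a,a)$ whenever $R<\frac12\log(\frac12+a)$.

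*Proof.* Increasing $x$ and $\sqrt a$ by the same amount leaves $D$ unchanged, and similarly for $y$ and $\sqrt b$. For (3), take $x=(1+a)/\sqrt a$ and $y=\sqrt b$. For the last claim, take $x=y=(1+2a)/(2\sqrt a)$. ∎

### B. The quantize-and-hash transform

Suppose $R_a\ge R_b$, and a relay has decoded $\mathbf T+\mathbf T'$, where $\mathbf T$ came from the left and $\mathbf T'$ from the right. It will form a label with two parts. The first is a hash of the sum, of rate about $R_b-\ell$, where $\ell$ is a design parameter. The second has rate about $R_a-R_b+\ell$. It is a hash of a quantization $\mathbf T+\mathbf T'+\mathbf Q$ and of those digits of the left neighbor's label that the relay can isolate.

The left neighbor knows $\mathbf T$, so it can narrow the second part to about $2^{n\ell}$ possibilities. Which of them occurs tells it $\ell$ bits per symbol about $\mathbf T'$. The leftward rate is therefore still $R_b$, and only the rightward rate pays for the list. The next lemma selects the quantizer.

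**Lemma 5.** Let $\Delta\ge0$ and $1<L<2$ satisfy $L(2-L)<2^{-2\Delta}$. For $\sigma,\sigma'>0$, put
$$\ell=\tfrac12\log L,\qquad\tau^2=\frac{\sigma'^2}{L-1},\qquad c=h(\sigma^2),\qquad c'=h(\sigma'^2).$$
Then
$$h(\sigma'^2+\tau^2)=h(\tau^2)+\ell,\qquad h\Big(\frac{\sigma'^2\tau^2}{\sigma'^2+\tau^2}\Big)=c'-\ell,\tag{4}$$
$$h\Big(\frac{\sigma^2\tau^2}{\sigma^2+\tau^2}\Big)<\max\{\min(c,c'),\ c-\Delta-\ell\}.\tag{5}$$

*Proof.* Both identities follow from $\sigma'^2+\tau^2=L\tau^2$. With $\xi=\sigma'^2/\sigma^2$, the variance in (5) is $\sigma^2\xi/(\xi+L-1)$. If $\xi>2-L$, this is less than $\sigma^2\min(1,\xi)$. Otherwise, being increasing in $\xi$, it is at most $\sigma^2(2-L)<\sigma^22^{-2\Delta}/L$. ∎

## V. Two-way Line Network

**Theorem 6.** Let $R_a\ge R_b$ and
$$\ell_0=\tfrac12\log\Big(1+\sqrt{1-2^{-2(R_a-R_b)}}\Big).$$
The pair $(R_a,R_b)$ is achievable if $R_a<C(\alpha_K)$, $\ \ell_0<R_b<C(\beta_1)$, and
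$$(R_a+\ell_0,\ R_b)\in\mathcal L(\alpha_j,\beta_j)\qquad\text{for }j=2,\dots,K-1.$$

Note that $0\le\ell_0<\frac12$, with $\ell_0=0$ for equal rates. The case $R_b>R_a$ follows by reflecting the line.

*Proof.* **Parameters.** Choose $\ell\in(\ell_0,\frac12)$ so that the hypotheses still hold with $\ell$ in place of $\ell_0$. Then $L=2^{2\ell}$ and $\Delta=R_a-R_b$ satisfy the assumptions of Lemma 5.

For each relay take $x_j,y_j,D_j$ as in (2). Starting from $\sigma_1=\sigma_2>0$, define recursively
$$\gamma_j=\sigma_{j-1}/x_j,\qquad\sigma_{j+1}=\gamma_jy_j .$$
Put $c_j=h(\sigma_j^2)$. For each relay put $f_j=h(\gamma_j^2D_j)$ and
$$\tau_j^2=\frac{\sigma_{j+1}^2}{L-1},\qquad\nu_j^{\pm}=\frac{\sigma_{j\pm1}^2\tau_j^2}{\sigma_{j\pm1}^2+\tau_j^2}.$$
By (2) and (5),
$$f_j+\ell<\min\{c_{j-1}-R_a,\ c_{j+1}-R_b+\ell\},\tag{6}$$
$$h(\nu_j^-)<\max\{\min(c_{j-1},c_{j+1}),\ c_{j-1}-\Delta-\ell\}.\tag{7}$$

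The slack in these inequalities does not depend on $\sigma_1$. Choose $\eta>0$ so small that every $O(K\eta)$ term below is less than the slack in (6), (7), $R_a<C(\alpha_K)$ and $R_b<C(\beta_1)$. Put $\epsilon=\eta/10$, and define the lengths
$$m_j=c_j-\epsilon,\qquad r_j=R_a+(K+j)\eta,\qquad\mu_j=R_b-\ell+(K-j)\eta,$$
$$k=\ell+\eta,\qquad o_j=m_j-r_j-k.$$
Note that $\mu_j>0$ and $r_j-\mu_j>\ell$. For each relay also define
$$q_j=h(\tau_j^2)-\epsilon,\qquad z_j=\min(m_{j-1}-\mu_{j-1},\ m_{j+1}-\mu_{j+1}).$$
Finally, take $\sigma_1$ so large that all lengths are positive and Lemma 1 applies to every variance used below.

**Codebook generation.** There are $I$ blocks of $n$ channel uses. In each block the following objects are drawn afresh and independently, and are revealed to all nodes:

- a random matrix $\mathbf H$, whose top part of length $m_j$ is denoted by $\mathbf H_j$;
- for each node, a uniform dither $\mathbf d_j$ of length $m_j$;
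- for each relay, a uniform dither $\mathbf d_j'$ of length $q_j$, and random matrices $\mathbf H_j',\mathbf F_j,\mathbf G_j,\mathbf G_j'$ of lengths $q_j,\ k,\ \mu_j,\ r_j-\mu_j$, respectively.

We omit the block index. A superscript $+$ on a vector refers to the next block.

Consider the vectors $\mathbf v$ of length $m_j-\mu_j$ that satisfy $[\mathbf v]_{o_j}=\mathbf 0$ and, if Node $j+1$ is a relay, $\mathbf F_{j+1}[\mathbf v]_{z_{j+1}}=\mathbf 0$. They form a subspace with at least $2^{n(r_j-\mu_j)}$ elements. Fix a linear injection $E_j$ from the vectors of length $r_j-\mu_j$ into this subspace, chosen as a function of the subspace alone.

A *valid label* of Node $j$ is a pair $(\mathbf v_j,\mathbf u_j)$, where $\mathbf v_j=E_j\mathbf s_j$ and $\mathbf u_j$ has length $\mu_j$. The valid labels form a subspace of size $2^{nr_j}$ among the vectors of length $m_j$.

**Encoding.** Given $(\mathbf s_j,\mathbf u_j)$, Node $j$ draws $\mathbf T_j\in\mathcal B(\sigma_j^2)$ as in the first experiment of Lemma 3, subject to
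$$\mathbf H_j\mathbf T_j-\mathbf d_j=(\mathbf v_j,\mathbf u_j).\tag{8}$$
It sends $\mathbf X_j=\mathbf T_j/\sigma_j$, which meets the power constraint. For any integer vector in place of $\mathbf T_j$, we call the left side of (8) its label.

Node 1 uses $(\mathbf s_1,\mathbf u_1)$ as its message. Node $K$ uses $(\mathbf s_K,\mathbf u_K)$, with $\mathbf s_K$ restricted to a fixed set of $2^{n\ell}$ vectors. The message rates are $r_1>R_a$ and $\ell+\mu_K=R_b$. In the first block the relays use the zero label.

**Quantize-and-hash transform.** At the end of a block, relay $j$ will decode
$$\boldsymbol\Sigma_j=\mathbf T_{j-1}+\mathbf T_{j+1}\qquad\text{and}\qquad\boldsymbol\pi_j=[\mathbf v_{j-1}]_{z_j}.$$
It draws $\mathbf Q_j\in\mathcal B(\tau_j^2)$, again as in Lemma 3, so that $\boldsymbol\lambda_j=\boldsymbol\Sigma_j+\mathbf Q_j$ satisfies $\mathbf H_j'\boldsymbol\lambda_j=\mathbf d_j'$. For the next block it sets
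$$\mathbf u_j^+=\mathbf G_j\boldsymbol\Sigma_j,\qquad\mathbf s_j^+=\mathbf G_j'(\boldsymbol\lambda_j,\boldsymbol\pi_j).\tag{9}$$

**Reduction for the error analysis.** It suffices to bound the probability of a first error. We therefore use the true values in (9) and give each decoding step the true results of the earlier steps.

Apply Lemma 3 in turn to the at most $2KI$ selections. At a vanishing cost in total variation, all $\mathbf T_j$ and $\mathbf Q_j$ become uniform on their balls and independent of each other, the matrices, the messages and the noises. The dithers are then determined by the selection equations.

We work under this law. Each test on a false candidate is evaluated by subtracting the equation satisfied by the true vectors, which cancels the dithers. The true vectors pass every closeness test below with high probability by Lemma 2.

**Lists.** For $j\ge2$ we construct a list $\mathcal S_j$ that contains $\mathbf v_j$ with high probability and satisfies
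$$|\mathcal S_j|\le2^{n(\ell+3\epsilon)}.\tag{10}$$
It will be computable by anyone who knows $\mathbf T_{j-1}$ from the preceding block. For $j=K$, and for relays in the first block, the encoding already supplies such a list.

Otherwise, consider the preceding block. There $\mathbf T_{j-1}$ determines $\boldsymbol\pi_j$ through (8). Enumerate the integer vectors $\tilde{\boldsymbol\lambda}$ that are $(\sigma_{j+1}^2+\tau_j^2)$-close to $\mathbf T_{j-1}$ and satisfy $\mathbf H_j'\tilde{\boldsymbol\lambda}=\mathbf d_j'$. With high probability they include $\boldsymbol\lambda_j$. By (4), the expected number of others is at most
$$2^{n(h(\tau_j^2)+\ell+\epsilon-q_j)}=2^{n(\ell+2\epsilon)}.$$
Map these vectors through $\mathbf G_j'(\,\cdot\,,\boldsymbol\pi_j)$ and then through the current $E_j$. Truncate the result if it violates (10). By Markov's inequality, truncation has vanishing probability.

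The labels and lists of a block are independent of that block's $\mathbf H,\mathbf H_j',\mathbf G_j,\mathbf G_j'$. In addition, $(\mathcal S_{j+1},\mathbf v_{j+1})$ is independent of that block's $\mathbf F_j$, because $E_{j+1}$ depends at most on $\mathbf F_{j+2}$.

**Decoding at relay $j$.** Write $z=z_j$. Let $\mathcal P$ be the subspace of vectors of length $z$ that are annihilated by $\mathbf F_j$ and have a zero prefix of length $\min(z,o_{j-1})$. Then $\boldsymbol\pi_j\in\mathcal P$. Counting the zero vector separately,
$$2^{-nz}E|\mathcal P|\le2^{-nz}+2^{-n(m_{j-1}-r_{j-1})}.\tag{11}$$

The relay looks for an integer vector $\tilde{\boldsymbol\Sigma}$ that is $\gamma_j^2D_j$-close to $\gamma_j\mathbf Y_j$, and a vector $\tilde{\mathbf v}\in\mathcal S_{j+1}$, such that
$$\tilde{\boldsymbol\pi}:=[\mathbf H\tilde{\boldsymbol\Sigma}]_z-[\mathbf d_{j-1}]_z-[\mathbf d_{j+1}]_z-[\tilde{\mathbf v}]_z\in\mathcal P.$$
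It outputs $(\tilde{\boldsymbol\Sigma},\tilde{\boldsymbol\pi})$. By (8), the true pair $(\boldsymbol\Sigma_j,\mathbf v_{j+1})$ gives $\tilde{\boldsymbol\pi}=\boldsymbol\pi_j$. It passes the closeness test with high probability because
$$\gamma_j\mathbf Y_j-\boldsymbol\Sigma_j=\gamma_j\big((\sqrt{\alpha_j}-x_j)\mathbf X_{j-1}+(\sqrt{\beta_j}-y_j)\mathbf X_{j+1}+\mathbf Z_j\big).$$

For $\tilde{\boldsymbol\Sigma}\ne\boldsymbol\Sigma_j$, the vector $[\mathbf H(\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma_j)]_z$ is uniform. By Lemma 1, (10) and (11), the probability that some false sum passes is at most
$$2\cdot2^{n(f_j+\ell+4\epsilon-\min(z,\ m_{j-1}-r_{j-1}))}.$$
The minimum equals the right side of (6) up to $O(K\eta)$, so this probability vanishes.

If $\tilde{\boldsymbol\Sigma}=\boldsymbol\Sigma_j$ but $\tilde{\boldsymbol\pi}\ne\boldsymbol\pi_j$, then $\mathbf F_j$ annihilates the nonzero vector $[\tilde{\mathbf v}-\mathbf v_{j+1}]_z$. The probability that this happens for some list element is at most $2^{n(\ell+3\epsilon-k)}\to0$.

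**Decoding at Node $K$.** Node $K$ first finds $\mathbf T_{K-1}$. It looks for an integer vector with a valid label that is $\frac{\sigma_{K-1}^2}{1+\alpha_K}$-close to $\frac{\sigma_{K-1}\sqrt{\alpha_K}}{1+\alpha_K}\mathbf Y_K$. The union bound over false candidates has exponent
$$c_{K-1}-C(\alpha_K)+\epsilon-(m_{K-1}-r_{K-1})=R_a-C(\alpha_K)+O(K\eta)<0.$$

It then works back along the line. For $j=K-1,\dots,2$, it recovers $\mathbf T_{j-1}$ from $\mathbf T_{j+1}$ and $\mathbf T_j^+$, the latter of which determines $(\mathbf s_j^+,\mathbf u_j^+)$.

For a candidate $(\tilde{\mathbf T},\tilde{\mathbf Q})\in\mathcal B(\sigma_{j-1}^2)\times\mathcal B(\tau_j^2)$, put $\tilde{\boldsymbol\lambda}=\tilde{\mathbf T}+\mathbf T_{j+1}+\tilde{\mathbf Q}$. Let $\tilde{\boldsymbol\pi}$ be the prefix of length $z_j$ of the label of $\tilde{\mathbf T}$. The candidate must pass five tests:

1. the label of $\tilde{\mathbf T}$ is valid for Node $j-1$;
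2. $\mathbf G_j(\tilde{\mathbf T}+\mathbf T_{j+1})=\mathbf u_j^+$;
3. $\mathbf H_j'\tilde{\boldsymbol\lambda}=\mathbf d_j'$;
4. $\mathbf G_j'(\tilde{\boldsymbol\lambda},\tilde{\boldsymbol\pi})=\mathbf s_j^+$;
5. $\tilde{\mathbf T}$ is $\nu_j^-$-close to $\frac{\sigma_{j-1}^2}{\sigma_{j-1}^2+\tau_j^2}(\tilde{\mathbf T}+\tilde{\mathbf Q})$.

The true pair passes with high probability. Candidates with $\tilde{\mathbf T}\ne\mathbf T_{j-1}$ fall into three classes. In each, we expose $\mathbf H$ first and then use the independence of $\mathbf G_j,\mathbf H_j',\mathbf G_j'$.

*Class $\tilde{\boldsymbol\lambda}\ne\boldsymbol\lambda_j$.* There are at most $2^{n(c_{j-1}+h(\tau_j^2)+2\epsilon)}$ candidates. Each passes tests 1–4 with probability $2^{-n(m_{j-1}-r_{j-1}+q_j+r_j)}$. The union bound has exponent $4\epsilon-\eta<0$.

*Class $\tilde{\boldsymbol\lambda}=\boldsymbol\lambda_j$, $\tilde{\boldsymbol\pi}\ne\boldsymbol\pi_j$.* Now $\tilde{\mathbf T}$ determines $\tilde{\mathbf Q}$, so there are at most $2^{n(c_{j-1}+\epsilon)}$ candidates. Each falls in this class and passes tests 1, 2 and 4 with probability at most $2^{-n(m_{j-1}-r_{j-1}+r_j)}$. The exponent is $2\epsilon-\eta<0$.

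*Class $\tilde{\boldsymbol\lambda}=\boldsymbol\lambda_j$, $\tilde{\boldsymbol\pi}=\boldsymbol\pi_j$.* Since $\tilde{\mathbf T}+\tilde{\mathbf Q}$ is fixed, test 5 leaves at most $2^{n(h(\nu_j^-)+\epsilon)}$ candidates. Each has the correct prefix and passes tests 1 and 2 with probability at most $2^{-nM}$, where
$$M=\mu_j+\max(z_j,\ m_{j-1}-r_{j-1}).$$
Up to $O(K\eta)$, $M$ equals the right side of (7). This exponent is also negative.

**Decoding at Node 1.** Node 1 computes $\mathcal S_2$ from its own preceding codeword. It finds $\mathbf T_2$ as an integer vector that is $\frac{\sigma_2^2}{1+\beta_1}$-close to $\frac{\sigma_2\sqrt{\beta_1}}{1+\beta_1}\mathbf Y_1$ and whose label begins with an element of $\mathcal S_2$. The exponent for false candidates is
$$c_2-C(\beta_1)+\ell+4\epsilon-(m_2-\mu_2)=R_b-C(\beta_1)+O(K\eta)<0.$$

For $j=2,\dots,K-1$, it then recovers $\mathbf T_{j+1}$. It knows $\mathbf T_{j-1}$, hence $\boldsymbol\pi_j$, and it knows $\mathbf T_j^+$. It also knows $\mathbf T_j$ from the preceding block, hence $\mathcal S_{j+1}$.

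It applies the five tests with $j-1$ and $j+1$ exchanged, with $\nu_j^+$ in place of $\nu_j^-$, and with $\tilde{\boldsymbol\pi}=\boldsymbol\pi_j$. Test 1 now requires that the label of $\tilde{\mathbf T}$ begin with an element of $\mathcal S_{j+1}$. A false $\tilde{\mathbf T}$ passes this test with probability at most $2^{n(\ell+3\epsilon-m_{j+1}+\mu_{j+1})}$.

For $\tilde{\boldsymbol\lambda}\ne\boldsymbol\lambda_j$, tests 1–4 give the exponent
$$\big(c_{j+1}+h(\tau_j^2)+2\epsilon\big)+\big(\ell+3\epsilon-m_{j+1}+\mu_{j+1}\big)-q_j-r_j=-\Delta-(2j+1)\eta+7\epsilon<0.$$
For $\tilde{\boldsymbol\lambda}=\boldsymbol\lambda_j$, test 5 and (4) leave at most $2^{n(c_{j+1}-\ell+\epsilon)}$ candidates. Tests 1 and 2 then give the exponent
$$\big(c_{j+1}-\ell+\epsilon\big)+\big(\ell+3\epsilon-m_{j+1}+\mu_{j+1}\big)-\mu_j=5\epsilon-\eta<0.$$

**Rates.** Each step along the line uses one later block, so both users recover the messages of the first $I-K+2$ blocks. For fixed $I$ the number of decoding steps is fixed, and the total error probability vanishes as $n\to\infty$. Some realization of the matrices, dithers and selection randomness does at least as well as the average, which gives a deterministic code. Its rates approach at least $\frac{I-K+2}{I}(R_a,R_b)$. Let $I\to\infty$. Since the hypotheses still hold when both rates are raised by the same small amount, $(R_a,R_b)$ itself is achievable. ∎

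At low SNR it is better for the relays to decode both messages. The next lemma is standard decode-and-forward (compare [9], [10]). Its proof is in the Appendix.

**Lemma 7.** The pair $(R_a,R_b)$ lies in the capacity region if $R_a\le C(\alpha)$, $R_b\le C(\beta)$, and $R_a+R_b\le C(\alpha_j+\beta_j)$ at every relay.

**Theorem 8.** For every $K\ge3$ and all positive link SNRs,
$$0\le C(S)-C_{\rm sym}\le\min\Big\{\frac{\log e}{4e},\ \frac12\log\Big(1+\frac1{1+2S}\Big)\Big\}.\tag{12}$$
Moreover, $C_{\rm sym}=C(S)$ if every relay satisfies
$$\max(\alpha_j,\beta_j)\ge S+\min\Big(S^2,\ 2+\frac1S\Big).\tag{13}$$
The margin added to $S$ in (13) never exceeds $(3+\sqrt5)/2<2.62$.

*Proof.* Lemma 7, and Theorem 6 with $\ell_0=0$ together with Lemma 4, give
$$C_{\rm sym}\ge\max\big\{\tfrac14\log(1+2S),\ \tfrac12\log(\tfrac12+S)\big\}.\tag{14}$$
The second rate yields the second term in (12).

For the first term, work in nats and put $S_1=(e-1)/2$ and $S_2=e-\frac12$. Suppose first that $S=\theta S_1+(1-\theta)S_2$ with $0\le\theta\le1$. Let all nodes use power $S_1/S$ for a fraction $\theta$ of the time and power $S_2/S$ for the rest. The average power is one. By (14), the two periods support the rates $\frac14$ and $\frac12$, whose weighted average is $(1+2S)/(4e)$. Since $\ln x\le x/e$,
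$$\frac12\ln(1+S)-\frac{1+2S}{4e}\le\frac1{4e}.$$

For $S\le S_1$, the gap of the first rate in (14) is $\frac14\ln\big(1+\frac{S^2}{1+2S}\big)$, which increases with $S$. For $S\ge S_2$, the gap of the second rate decreases with $S$. Both are therefore bounded by their values at the endpoints, which were just covered. This proves (12).

Now assume (13). If $S^2\le2+1/S$, then $\alpha_j+\beta_j\ge2S+S^2$ at every relay. Hence $C(\alpha_j+\beta_j)\ge2C(S)$, and Lemma 7 applies.

Otherwise, every relay has one incoming SNR of at least $S$ and the other of at least $(1+S)^2/S$. For these two values the point (3) is $(C(S),C(S))$. By Lemma 4 and Theorem 6, every symmetric rate below $C(S)$ is achievable.

Finally, $S^2$ increases, $2+1/S$ decreases, and they meet at $S=(1+\sqrt5)/2$. ∎

*Remark 1.* The rate of [1] is at most $[\frac12\log S]^+$, which is strictly below (14) for every $S>0$.

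*Remark 2.* Fix a network in which no relay has $\alpha_j=\beta_j=S$, and multiply all powers by a common factor. Condition (13) holds once this factor is large enough. Thus, for almost all link gains, the symmetric capacity equals the cut-set bound above a finite power.

**Theorem 9.** Let $K\ge3$, and assume without loss of generality that $\alpha\ge\beta$. The capacity region contains
$$\Big(\big[C(\alpha)-\tfrac12\big]^+,\ \big[C(\beta)-\tfrac12\log\tfrac32\big]^+\Big).\tag{15}$$
If $\rho:=\frac{\alpha\beta}{1+\alpha+\beta}\ge2$, it contains the larger pair
$$R_a=C(\alpha)-\tfrac12\log\Big(2-\frac{\alpha\beta}{(1+\alpha)^2}\Big),\qquad R_b=C(\beta)-\tfrac12\log\Big(1+\frac1\rho\Big).\tag{16}$$

*Proof.* We have $C(\alpha)+C(\beta)-C(\alpha+\beta)=\frac12\log(1+\rho)$. Suppose $\rho\le2$. If both coordinates of (15) are positive, their sum is $C(\alpha)+C(\beta)-\frac12\log3\le C(\alpha+\beta)$. If one is zero, the same bound on the sum is immediate. In either case Lemma 7 applies.

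Suppose $\rho\ge2$, and put $\kappa=\alpha\beta/(1+\alpha)^2\in(0,1)$. The pair (16) satisfies
$$R_b=\tfrac12\log\frac{\alpha\beta}{1+\alpha},\qquad2^{-2(R_a-R_b)}=\kappa(2-\kappa)=1-(1-\kappa)^2.$$
Hence $R_a>R_b$ and $\ell_0=\frac12\log(2-\kappa)$. It follows that $(R_a+\ell_0,R_b)$ is exactly the point (3) for $(a,b)=(\alpha,\beta)$. Also $R_b>\frac12\log\rho\ge\frac12>\ell_0$.

Lower both rates by the same small amount. This leaves $\ell_0$ unchanged, and by Lemma 4 all hypotheses of Theorem 6 then hold. So (16) lies in the capacity region, and it dominates (15). ∎

*Remark 3.* In (15), $R_a$ depends only on the rightward links and $R_b$ only on the leftward links. By (1), the two users together lose at most $\frac12\log3$ bit from the sum capacity. By (16), the loss in the weaker direction tends to zero as $\beta\to\infty$.

## VI. Extension to half-duplex nodes

In the scheme of Theorem 6, keep the transmission of Node $j$ in block $t$ only when $j+t$ is even. Each relay then hears both neighbors in one block and transmits in the next. Every list and every decoding step for a retained codeword uses only retained codewords, so the proof is unchanged. A node is active half of the time and may double its power.

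Hence half-duplex nodes achieve $(R_a/2,R_b/2)$ whenever $(R_a,R_b)$ satisfies the hypotheses of Theorem 6 with all SNRs doubled. We make no claim about the gap to the half-duplex capacity.

## VII. Conclusion

For the full-duplex Gaussian two-way line of any length, the symmetric capacity is within $0.133$ bit of the cut-set bound and equals it under (13). The whole capacity region is within half a bit per user of the cut-set region. The decoders used here perform exhaustive searches, whereas those of [1] are plain lattice decoders.

The exact symmetric capacity is not determined here when (13) fails. It also remains open whether the loss in the stronger direction, about $\frac12\log(2-\beta/\alpha)$ at high SNR, can be avoided.

## Appendix: Proof of Lemma 7

By closure we may assume strict inequalities. Let $a_i$ and $b_i$ be the users' $i$th messages, with fixed values for indices out of range. In block $t$, relay $j$ sends a codeword indexed by $(a_{t-j+1},b_{t-K+j})$. Nodes 1 and $K$ send codewords indexed by $a_t$ and $b_t$, respectively. All codebooks are Gaussian and independent across nodes and blocks.

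By induction, relay $j$ already knows $b_{t-K+j-1}$ and $a_{t-j}$ in block $t$. The only unknown indices in its received signal are therefore $a_{t-j+2}$ from the left and $b_{t-K+j+1}$ from the right. It faces a Gaussian multiple-access channel with independent codebooks. By [18], it decodes both indices if
$$R_a<C(\alpha_j),\qquad R_b<C(\beta_j),\qquad R_a+R_b<C(\alpha_j+\beta_j).$$
These are the indices it needs in block $t+1$.

Each user knows its own messages and so faces a point-to-point channel. This requires $R_a<C(\alpha_K)$ and $R_b<C(\beta_1)$. The delay of $K-2$ blocks is negligible as the number of blocks grows. ∎
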